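# A Short Proof of Minimaxity for Shrinkage Estimators of Independent Normal Mean Vectors with Unknown Covariance Matrices

Claude

*Autonomous unpublished manuscript*

Krishnamoorthy and Sarkar found a class of James–Stein type estimators for the means of several independent normal populations with unknown covariance matrices. These estimators are minimax under the sum of invariant quadratic losses when the total dimension is at least three and the shrinkage function is nonnegative, nondecreasing and suitably bounded. We give a short proof of this theorem, with the same constant and without assuming differentiability. The proof rests on one elementary inequality along rays, applied once to the means and once to the scale variables. It also yields their result for arbitrary quadratic losses, under their trace restriction on the covariance matrices.

*Key words and phrases:* minimax estimator, James–Stein estimator, Wishart distribution, harmonic mean, quadratic loss.

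## 1. INTRODUCTION

Let $X_i\sim N_{p_i}(\mu_i,\Sigma_i)$ and $S_i\sim W_{p_i}(n_i,\Sigma_i)$, $i=1,\dots,k$, be mutually independent, where $n_i\ge p_i$. The vectors $\mu_i$ and the positive definite matrices $\Sigma_i$ are unknown. Stack the $X_i$ and the $\mu_i$ into vectors $X$ and $\mu$ of dimension $p=\sum_i p_i$. An estimator $\hat\mu$ of $\mu$ is judged by the loss

$$L_1(\mu,\hat\mu)=\sum_{i=1}^k(\hat\mu_i-\mu_i)'\Sigma_i^{-1}(\hat\mu_i-\mu_i)\tag{1.1}$$

or, for given positive definite matrices $Q_i$, by

$$L_2(\mu,\hat\mu)=\sum_{i=1}^k(\hat\mu_i-\mu_i)'Q_i(\hat\mu_i-\mu_i)\Big/\sum_{i=1}^k\operatorname{tr}(Q_i\Sigma_i).\tag{1.2}$$

The corresponding risks are denoted by $R_1$ and $R_2$. Under (1.1), $X$ has constant risk $p$, which is the minimax risk even when the $\Sigma_i$ are known [8, Chapter 5]. Hence any estimator with $R_1\le p$ everywhere is minimax.

For a single population of dimension at least three, James and Stein [6] gave explicit improvements on $X$, and Baranchik [1] extended them to monotone shrinkage functions. Berger and Bock [2] combined univariate populations with different unknown variances. In the present setting, Krishnamoorthy and Sarkar [7] introduced the estimators

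$$\hat\mu_\phi=\Big(1-\frac{\phi(F)}{F_1+\dots+F_k}\Big)X,\qquad F=(F_1,\dots,F_k),\quad F_i=X_i'S_i^{-1}X_i.\tag{1.3}$$

Put $c^*=1/\max_i(n_i-p_i+3)$. Their main theorem states that $\hat\mu_\phi$ is minimax under (1.1) if $p\ge3$ and $\phi$ is positive, differentiable, nondecreasing in each argument and bounded by $2(p-2)c^*$.

Their proof is the only published one that we know for general $k$. It evaluates the cross term of the risk by Stein's identity [10]. It then bounds the quadratic term by an inequality for ratios of negative moments of a weighted sum, which is derived in turn from a monotone likelihood ratio lemma. When there is only one scale variable, the usual modern method combines Stein's identity with the chi-squared identity of Efron and Morris [4]; see Brandwein and Strawderman [3] and Imai, Kubokawa and Ghosh [5]. That method can also be applied to (1.3), one population at a time. It requires both identities, the partial derivatives of the shrinkage factor, and the regularity conditions that justify the integrations by parts.

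In Section 2 we treat both terms of the risk by a single lemma, proved from the normal density in a few lines. The lemma concerns the behavior of the shrinkage factor under rescaling. With exponent $2$ it produces the constant $p-2$, and with exponent $-2$ it produces $n_i-p_i+3$. The inequality between the harmonic and arithmetic means links the two bounds. Neither identity is used, no moment-ratio inequality is needed, and the shrinkage factor is never differentiated. We then obtain the result of [7] for the loss (1.2) from the same bounds, without the additional Wishart calculation made there.

Several ingredients are borrowed. The reduction to chi-squared variables, the weights $w_i$ below, and the idea of using monotonicity in one scale variable at a time all come from [7]. Comparing a monotone function with its value at a sign change is the classical device behind Chebyshev's covariance inequality, and Baranchik [1] used it for one population. Treating a residual vector in the same way as the mean vector is familiar from [3, Lemma 4.1]. For smooth functions, our lemma is also a consequence of Stein's identity. The contribution of this note is the reduction of the whole theorem to that one inequality.

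## 2. MAIN RESULTS

We begin with the lemma on which both theorems depend.

**LEMMA 2.1.** *Let $Z\sim N_d(\eta,I)$, let $s<d$, and suppose that $E[|g(Z)|(1+\|Z\|^2)]<\infty$. If $r^sg(rv)$ is nondecreasing in $r>0$ for almost every unit vector $v$, then*

$$E[g(Z)\,Z'(Z-\eta)]\ \ge\ (d-s)\,E\,g(Z).\tag{2.1}$$

*If it is nonincreasing, the inequality is reversed.*

*Proof.* Fix $v$ and put $h(r)=r^sg(rv)$ and $\psi(r)=r^{d-s}e^{-\|rv-\eta\|^2/2}$, so that

$$-r\psi'(r)/\psi(r)=rv'(rv-\eta)-(d-s).$$

In polar coordinates, the left side of (2.1) minus the right side is therefore a positive multiple of the average over $v$ of $-\int_0^\infty h\psi'\,dr$. The function $\psi$ is log-concave and vanishes at $0$ and $\infty$. Thus it increases up to some $r_0$, decreases afterwards, and satisfies $\int_0^\infty\psi'\,dr=0$. For nondecreasing $h$ it follows that

$$-\int_0^\infty h\psi'\,dr=\int_0^\infty\{h(r_0)-h(r)\}\,\psi'(r)\,dr\ \ge\ 0,$$

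since the two factors have the same sign. In the nonincreasing case, replace $g$ by $-g$. ∎

From now on, $\phi$ is a Borel function on $(0,\infty)^k$ that is nondecreasing in each argument.

**THEOREM 2.1.** *If $p\ge3$ and $0\le\phi\le2(p-2)c^*$, then $R_1(\mu,\hat\mu_\phi)\le R_1(\mu,X)$ for all $\mu$ and $\Sigma_1,\dots,\Sigma_k$, so $\hat\mu_\phi$ is minimax. If also $\phi>0$, the inequality is strict everywhere, unless $k=1$ and $\phi\equiv2(p-2)c^*$.*

*Proof.* Put $Y_i=\Sigma_i^{-1/2}X_i$ and $\theta_i=\Sigma_i^{-1/2}\mu_i$, so that the stacked vector $Y$ is $N_p(\theta,I)$. We use the standard fact that $y'y/y'V^{-1}y\sim\chi^2_{n-d+1}$ when $V\sim W_d(n,I)$, $n\ge d$, and $y\ne0$ is fixed [9, Theorem 3.2.12]. Conditioning on $Y$, it gives

$$F_i=\|Y_i\|^2/U_i,\qquad U_i\sim\chi^2_{m_i},\quad m_i=n_i-p_i+1,$$

with $Y,U_1,\dots,U_k$ independent. Writing $g=\phi(F)/\sum_jF_j$, we have

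$$R_1(\mu,X)-R_1(\mu,\hat\mu_\phi)=2E[g\,Y'(Y-\theta)]-E[g^2\|Y\|^2].\tag{2.2}$$

Only the joint law of $Y$ and the $U_i$ matters here. We may therefore take $U_i=\|Z_i\|^2$, where the $Z_i\sim N_{m_i}(0,I)$ are independent of each other and of $Y$.

Let $a$ be an upper bound for $\phi$, and let $w_i=\|Y_i\|^2/\|Y\|^2$, so that $\sum_iw_i=1$. Since a harmonic mean is at most the arithmetic mean,

$$g\|Y\|^2=\frac{\phi(F)}{\sum_iw_i/U_i}\ \le\ a\sum_iw_iU_i.\tag{2.3}$$

As $E\|Y\|^{-2}<\infty$ for $p\ge3$, this bound also gives all the integrability needed in (2.2) and below.

Now rescale $Y$, or a single $Z_i$, holding the other variables fixed:

$$r^2g(rY)=\frac{\phi(r^2F)}{\sum_jF_j},\qquad r^{-2}g(rZ_i)=\frac{\phi(F_1,\dots,F_i/r^2,\dots,F_k)}{F_i+r^2\sum_{j\ne i}F_j}.$$

The first expression is nondecreasing in $r$ and the second is nonincreasing. Lemma 2.1, applied conditionally with $s=2$ and with $s=-2$, gives

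$$E[g\,Y'(Y-\theta)]\ge(p-2)Eg,\qquad E[gU_i\mid Y]\le(m_i+2)E[g\mid Y].\tag{2.4}$$

The $w_i$ depend only on $Y$, and $m_i+2\le1/c^*$. Hence (2.3) and (2.4) yield

$$E[g^2\|Y\|^2]\ \le\ a\sum_iE[w_i\,gU_i]\ \le\ (a/c^*)\,Eg.\tag{2.5}$$

Thus (2.2) is at least $\{2(p-2)-a/c^*\}Eg$, which is zero for $a=2(p-2)c^*$.

Finally, let $\phi>0$. If $k\ge2$, then (2.3) is almost surely strict, because the $w_i$ are positive and the $U_i$ are distinct. If $k=1$ and $\phi(f)<a$ for some $f>0$, it is strict on the event $\{F_1\le f\}$, which has positive probability. In both cases the first inequality in (2.5) is strict. ∎

*Remark 2.1.* The exception in the theorem cannot be removed. If $k=1$ and $\phi\equiv2(p-2)c^*$, then (2.3) is an equality and both rescaled expressions are constant in $r$. Equality then holds in (2.4) and (2.5), and the two risks coincide.

We turn to the loss (1.2). The following standard fact reduces it to unweighted losses on subsets of the coordinates.

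**LEMMA 2.2.** *Let $q$ be an integer. Every $b\in[0,1]^p$ with $\sum_jb_j\ge q$ is a convex combination of indicator vectors of sets $J\subseteq\{1,\dots,p\}$ with $|J|\ge q$.*

*Proof.* These vectors $b$ form a polytope, so it suffices to show that a vertex has no fractional coordinate. If two coordinates are fractional, a small amount can be transferred between them in either direction. If exactly one is fractional, then $\sum_jb_j>q$, and that coordinate can be moved slightly in either direction. In neither case is $b$ a vertex. ∎

**THEOREM 2.2.** *Let $\lambda$ be the largest eigenvalue among the matrices $Q_i\Sigma_i$, and let $q\ge3$ be an integer. If $0\le\phi\le2(q-2)c^*$, then $R_2(\mu,\hat\mu_\phi)\le R_2(\mu,X)$ at every parameter point with $\sum_i\operatorname{tr}(Q_i\Sigma_i)\ge q\lambda$. If also $\phi>0$, the inequality is strict at these points, unless $k=1$, $p=q$ and $\phi\equiv2(q-2)c^*$.*

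*Proof.* The trace condition forces $p\ge q$. Keep the notation of the previous proof, and rotate each pair $Y_i,\theta_i$ to a basis in which $\Sigma_i^{1/2}Q_i\Sigma_i^{1/2}$ is diagonal. This leaves $\|Y_i\|$, $U_i$ and $g$ unchanged. The loss of $\hat\mu_\phi$ is then a positive constant times

$$\sum_{j=1}^pb_j\,[(1-g)Y-\theta]_j^2,\qquad 0\le b_j\le1,\quad\sum_jb_j\ge q,$$

where the $\lambda b_j$ are the eigenvalues of the matrices $Q_i\Sigma_i$. The risk difference for this sum is linear in $b$. By Lemma 2.2, we may suppose that $b$ is the indicator of a set $J$ with $|J|\ge q$.

Multiply the subvector $Y_J$ by $r$, holding everything else fixed. Each $F_i$ is nondecreasing in $r$, and $\sum_iF_i$ has the form $Ar^2+B$ with $A,B\ge0$. So $r^2g=\phi/(A+B/r^2)$ is nondecreasing. Applying (2.5) with $a=2(q-2)c^*$, and then Lemma 2.1 conditionally to $Y_J$, we get

$$E[g^2\|Y_J\|^2]\le E[g^2\|Y\|^2]\le2(q-2)Eg\le2(|J|-2)Eg\le2E[g\,Y_J'(Y_J-\theta_J)].$$

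This is the required risk inequality.

If $\phi>0$ and $p>q$, the first inequality is strict when $|J|<p$, and the third is strict when $|J|=p$. If $p=q$, every $b_j$ equals $1$, and strictness follows from Theorem 2.1. ∎

*Remark 2.2.* The case $q=3$ gives Theorem 2.2 of [7]. The proof explains the trace restriction imposed there: it makes the loss proportional to an average of ordinary squared error losses, each involving at least three standardized coordinates.
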